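\documentclass[preprint,12pt,a4paper]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bD}{\mathbb{D}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\hw}{\widehat{w}}
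\newcommand{\hQ}{\widehat{Q}}
\newcommand{\hL}{\widehat{\mathcal{L}}}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Excess Risk Bound for Deep Weighted Bellman Residual Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Weighted Bellman residual minimization is an offline reinforcement learning method that learns a density ratio from expert and behavior data and then uses it to average the Bellman residual. Kang, Yang, Yuan and Zhong proved a convergence rate for its excess risk when both stages use deep ReLU networks. This paper gives a shorter proof. The second stage imposes a single scalar equation, which a constant function solves exactly, so $Q^*$ never has to be approximated. The sampling errors of both stages then follow from one elementary inequality, derived from $e^x\le 1+x+x^2$. The only result imported is a standard approximation theorem for ReLU networks, applied once. The proof yields the full theorem, removes its smoothness assumption on $Q^*$, and makes its dependence on the range of the density ratio linear instead of quadratic.
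\end{abstract}

\begin{keyword}
Offline Reinforcement Learning \sep Bellman Residual \sep Density Ratio \sep Excess Risk \sep Maximal Inequality.
\end{keyword}

\end{frontmatter}

\section{Introduction}

Offline reinforcement learning works with data collected by a behavior policy, whose state--action distribution may be far from that of an optimal policy. Importance weights correct for this mismatch, but the weights of the optimal policy are unknown. Kang, Yang, Yuan and Zhong \cite{kang} proposed to learn them from demonstrations of a nearly optimal expert. Their method fits one deep neural network (DNN) to the expert-to-behavior density ratio, using $m$ samples from each policy. It then fits a second DNN by minimizing the weighted average Bellman residual over $n$ transitions.

Their main result \cite[Theorem 4.1]{kang} bounds the excess risk by
\[
m^{-\frac{\alpha}{d+2\alpha}}+\zeta+n^{-\frac{\beta}{d+2\beta}},
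\]
up to logarithms and problem-dependent factors. Here $d$ is the dimension, $\zeta$ is the error of the expert, and $\alpha$ and $\beta$ are the H\"older exponents of the density ratio and of the optimal action-value function $Q^*$. The proof contains two separate concentration arguments. The first stage is handled by a ghost sample, Bernstein's inequality and a tail integral. The second is handled by symmetrization, Rademacher complexity, Hoeffding's inequality and another tail integral. Each stage also has its own approximation step.

We show that most of these steps can be omitted. The contributions are the following.
\begin{itemize}
\item We prove the theorem for the same estimators and the same architectures. The approximation of $Q^*$ is replaced by a linear equation in one unknown, and both concentration arguments are replaced by one short lemma. No ghost sample, symmetrization or tail bound is used.
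\item The shorter proof gives slightly more. It needs no smoothness of $Q^*$. It also lowers the factor $\Sigma^2$ in the first-stage error to $\Sigma$, where $\Sigma$ is the quotient of the largest and smallest values of the density ratio.
\end{itemize}

\subsection{Related Work}

The estimator and the theorem are due to \cite{kang}, and we are not aware of another proof. From that paper we keep the step that exchanges the true weight for the estimated one, and the comparison of the first-stage risk and variance with a squared $L^2$ distance.

Importance-weighted average Bellman errors were studied by Uehara, Huang and Jiang \cite{uehara} for policy evaluation and by Xie and Jiang \cite{xie} for $Q^*$ approximation. Both maximize over a class of weights. It is observed in \cite[Section 5.1]{uehara} that, when this class consists of the true weight alone, a constant function can take the place of the true value function. Lemma \ref{lem:const} applies their observation to the empirical optimality residual with an estimated weight. Fujimoto et al.\ \cite{fujimoto} discuss more broadly how cancellation makes Bellman errors small.

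The first-stage loss comes from the power divergence of Basu et al.\ \cite{basu}. Rates for deep density ratio estimation under Bregman divergences appear in \cite{kato,zheng}, and we do not use them. Fast rates of this kind are often proved by localization or by offset Rademacher complexity \cite{liang}; see \cite{jiao} for a review. We use the direct exponential moment method, as in Zhang \cite{zhang}. In particular, Lemma \ref{lem:max} is not new in substance: it combines the calculation behind the Freedman-type inequality of Beygelzimer et al.\ \cite{beygelzimer} with the usual bound for the expectation of a finite maximum. The facts about ReLU networks go back to Yarotsky \cite{yarotsky} and Schmidt-Hieber \cite{sh}.

\subsection{Outlines}

Section \ref{sec:pre} fixes the setting and Section \ref{sec:method} recalls the estimator. Section \ref{sec:theory} states the theorem and its lemmas, and Section \ref{sec:conc} concludes. Complete proofs are in \ref{app:proofs}. The two facts about networks are in \ref{app:aux}.

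\section{Preliminaries}\label{sec:pre}

\subsection{Notations}

Sample sizes are at least $3$ and logarithms are natural unless a base is shown. For $\varsigma>0$, put
\[
\rho_\varsigma(k):=k^{-\frac{\varsigma}{d+2\varsigma}}(\log k)^{3/2}.
\]
For a probability measure $\mu$ we write $\mu g:=\int g\,d\mu$, and $\mu_k$ is the empirical measure of $k$ independent draws from $\mu$. The relations $a=\cO(b)$ and $b=\Omega(a)$ both mean that $a\le Cb$ for a constant $C$. Theorem \ref{thm:main} specifies what the constants depend on.

\subsection{Markov Decision Process}

Consider a Markov decision process with state--action space $\cX\times\cA=[0,1]^d$, rewards in $[0,R_{\max}]$ and discount factor $\gamma\in[0,1)$. Set
\[
V:=\frac{R_{\max}}{1-\gamma}.
\]
If $R$ and $X'$ are the reward and next state that follow $(X,A)$, the optimal Bellman operator is
\[
\cT^*Q(x,a):=\bE\Big[R+\gamma\max_{a'\in\cA}Q(X',a')\,\Big|\,X=x,\ A=a\Big],
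\]
and $Q^*=\cT^*Q^*$. The behavior, expert and optimal policies have state--action distributions $P^{\pi^b}$, $P^{\pi^e}$ and $P^{\pi^*}$. We write $\bE_b$ and $\|\cdot\|_b$ for the expectation and the $L^2$ norm under $P^{\pi^b}$.

\subsection{Deep Neural Networks}

A ReLU DNN alternates affine maps with the coordinatewise activation $\sigma(x)=\max\{x,0\}$. Its depth $\cD$ is the number of hidden layers, its size $\cS$ is the number of nonzero parameters, and its weight bound $\cB$ is the largest absolute value of a parameter. For a closed interval $I$, let $\cF_{k,\varsigma}(I)$ consist of the functions $[0,1]^d\to I$ computed by networks with
\begin{equation}\label{eq:arch}
\cS\le c_1k^{\frac{d}{d+2\varsigma}}\log k,\qquad
\cD\le c_2\log k,\qquad
\cB\le c_3k^{\frac{d}{d+2\varsigma}}.
\end{equation}
These are the architectures of \cite{kang}. As is implicit there, the constants $c_1,c_2,c_3$ are fixed and sufficiently large; in particular, $c_i\ge3$.

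\begin{definition}[H\"older class]
Fix $M>0$, and write $\varsigma=p+q$ with $p$ a nonnegative integer and $0<q\le1$. A function on $[0,1]^d$ belongs to $\cH^\varsigma$ if its partial derivatives of orders $0,\dots,p$ are bounded by $M$ and those of order $p$ are $q$-H\"older with constant $M$.
\end{definition}

\begin{definition}[Covering number]
A $\delta$-net of a function class $\cG$ is a subset of $\cG$ that comes within $\delta$ of every member of $\cG$ in the supremum norm. The least cardinality of a $\delta$-net is $\cN(\cG,\delta)$.
\end{definition}

\section{Methodology}\label{sec:method}

We recall the method of \cite{kang}. Let $w^*:=dP^{\pi^*}/dP^{\pi^b}$ and $w^e:=dP^{\pi^e}/dP^{\pi^b}$. The expert is nearly optimal in the sense that
\begin{equation}\label{eq:expert}
\Big\|1-\frac{dP^{\pi^*}}{dP^{\pi^e}}\Big\|_b\le\zeta .
\end{equation}
The data $\bD=\{(X_i,A_i,R_i,X_i')\}_{i=1}^n$ are i.i.d.\ transitions with $(X_i,A_i)\sim P^{\pi^b}$. A weight $w$ defines the population and empirical losses
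\begin{align*}
\cL_w(Q)&:=\big|\bE_b[w\,(Q-\cT^*Q)]\big|,\\
\hL_w(Q)&:=\Big|\frac1n\sum_{i=1}^n w(X_i,A_i)\Big(Q(X_i,A_i)-R_i-\gamma\max_{a'\in\cA}Q(X_i',a')\Big)\Big|.
\end{align*}
Given an estimate $\hw$ of $w^e$ and a network class $\cQ$, the estimator is any
\[
\hQ\in\arg\min_{Q\in\cQ}\hL_{\hw}(Q).
\]

\noindent\textbf{Density Ratio Estimation.}
The sample $\bS=\{(U_i^b,U_i^e)\}_{i=1}^m$ is i.i.d.\ and independent of $\bD$, with state--action pairs $U_i^b\sim P^{\pi^b}$ and $U_i^e\sim P^{\pi^e}$. For a class $\cU$ of nonnegative networks, take any
\[
\hw\in\arg\min_{w\in\cU}\frac1m\sum_{i=1}^m\Big(w(U_i^b)^{3/2}-3w(U_i^e)^{1/2}\Big).
\]
Both minimizers are understood to be chosen measurably.

\section{Theoretical Analysis}\label{sec:theory}

We need the first two assumptions of \cite{kang}. The third, $Q^*\in\cH^\beta$, is not used.

\begin{assumption}\label{as:bound}
There are constants $0<\Phi<1\le\Psi<\infty$ with $\Phi\le w^e\le\Psi$, where $\Phi=\inf w^e$ and $\Psi=\sup w^e$. We put $\Sigma:=\Psi/\Phi$.
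\end{assumption}

\begin{assumption}\label{as:holder}
For some $\alpha>0$, we have $w^e\in\cH^\alpha$.
\end{assumption}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:bound} and \ref{as:holder} and Condition \eqref{eq:expert} hold, and let $\beta>0$. Take $\cU=\cF_{m,\alpha}(I)$ and $\cQ=\cF_{n,\beta}(J)$, where
\[
[\Phi,\Psi]\subseteq I\subseteq[0,\Sigma],\qquad [0,V]\subseteq J\subseteq[-V,V].
\]
Then
\begin{equation}\label{eq:main}
\begin{aligned}
\bE_{\bD,\bS}\big[\cL_{w^*}(\hQ)-\cL_{w^*}(Q^*)\big]
&\le\cO\Big(\frac{R_{\max}\Sigma\,m^{-\frac{\alpha}{d+2\alpha}}(\log m)^{3/2}}{1-\gamma}\Big)
+\frac{2\zeta\Psi R_{\max}}{1-\gamma}\\
&\quad+\cO\Big(\frac{R_{\max}\Sigma\,n^{-\frac{\beta}{d+2\beta}}(\log n)^{3/2}}{1-\gamma}\Big).
\end{aligned}
\end{equation}
If also $m=\Omega\big(n^{\frac{\beta(d+2\alpha)}{\alpha(d+2\beta)}}\big)$ and $\zeta=\cO\big(m^{-\frac{\alpha}{d+2\alpha}}\big)$, then
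\begin{equation}\label{eq:main2}
\bE_{\bD,\bS}\big[\cL_{w^*}(\hQ)-\cL_{w^*}(Q^*)\big]
\le\cO\Big(\frac{R_{\max}\Sigma\,n^{-\frac{\beta}{d+2\beta}}(\log n)^{3/2}}{1-\gamma}\Big).
\end{equation}
For $n\ge\max\{V^2,1/V\}$, the implied constants depend only on $d,\alpha,\beta,M$, the $c_i$ and, in \eqref{eq:main2}, the constants in the two extra hypotheses. For smaller $n$ the same bounds hold with constants that may also depend on $R_{\max}$.
\end{theorem}

\begin{remark}
Since $1\le\Psi\le\Sigma$, this contains \cite[Theorem 4.1]{kang}. That theorem has $\Sigma^2$ in the first term and $4\zeta\Sigma$ in the second, and its lower bound on $m$ has an extra factor $\Sigma^{(d+2\alpha)/\alpha}$. The intervals $I$ and $J$ cover the range conventions of \cite{kang}, where $\cU$ is bounded by $\Sigma$ in the statement and the proofs use $\Phi\le w\le\Psi$ and $|Q|\le V$.
\end{remark}

\begin{remark}\label{rem:scope}
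In either form, the theorem controls the weighted residual and does not imply that $\hQ$ converges to $Q^*$. By Lemma \ref{lem:const} below, for large $n$ one admissible choice of $\hQ$ is a constant. Its $\|\cdot\|_b$-distance from $Q^*$ is at least the standard deviation of $Q^*$ under $P^{\pi^b}$. The theorem applies to every minimizer, constant or not.
\end{remark}

\noindent\textbf{Proof Sketch of Theorem \ref{thm:main}.}
The Bellman equation gives $\cL_{w^*}(Q^*)=0$, and the triangle inequality gives
\begin{equation}\label{eq:dec}
\cL_{w^*}(\hQ)\le 2V\Psi\zeta
+\underbrace{\hL_{\hw}(\hQ)}_{\rm I}
+\underbrace{2V\|\hw-w^e\|_b}_{\rm II}
+\underbrace{\sup_{Q\in\cQ}\big|\cL_{\hw}(Q)-\hL_{\hw}(Q)\big|}_{\rm III}.
\end{equation}
The following lemmas bound these terms under the hypotheses of the theorem.

\medskip
\noindent\textbf{Bound Term I:}
On constant functions, the empirical loss is the absolute value of an affine function of one variable, and this function has a root in $[0,V]$.

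\begin{lemma}\label{lem:const}
If $n\ge V^2$, some constant in $\cQ$ has zero empirical loss, and hence $\hL_{\hw}(\hQ)=0$. For every $n$, we have $\hL_{\hw}(\hQ)\le\Sigma R_{\max}$.
\end{lemma}

\noindent\textbf{Bound Terms II--III:}
One inequality serves for both terms.

\begin{lemma}\label{lem:max}
Let $\lambda,\delta>0$, and let $\cG$ be a class of measurable functions with $|g|\le1/\lambda$ that is totally bounded in the supremum norm. Then
\[
\bE\sup_{g\in\cG}\big\{\mu g-\mu_kg-\lambda\,\mu(g^2)\big\}\le\frac{\log\cN(\cG,\delta)}{\lambda k}+4\delta .
\]
\end{lemma}

For Term II we keep $\lambda$ independent of $m$, and the excess risk $\mu g$ absorbs $\lambda\mu(g^2)$. For Term III we take $\lambda$ proportional to $\rho_\beta(n)$, so that $\lambda\mu(g^2)$ is already of the required order. The networks enter these two bounds only through the standard estimates
\begin{gather}
\|\overline w-w^e\|_\infty=\cO\big(m^{-\frac{\alpha}{d+2\alpha}}\big)\quad\text{for some nonrandom }\overline w\in\cU,\label{eq:approx}\\
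\log\cN\big(\cF_{k,\varsigma}(I),k^{-2}\big)=\cO\big(k\rho_\varsigma(k)^2\big)\quad\text{for any interval }I,\label{eq:entropy}
\end{gather}
which are verified in \ref{app:aux}.

\begin{lemma}\label{lem:ratio}
$\bE_{\bS}\|\hw-w^e\|_b^2=\cO\big(\Sigma^2\rho_\alpha(m)^2\big)$.
\end{lemma}

\begin{lemma}\label{lem:stat}
For every value of $\bS$,
\[
\bE_{\bD}\sup_{Q\in\cQ}\big|\cL_{\hw}(Q)-\hL_{\hw}(Q)\big|\le\cO\big(V\Sigma\rho_\beta(n)\big)+\frac{8\Sigma}{n^2}.
\]
\end{lemma}

Substituting Lemmas \ref{lem:const}, \ref{lem:ratio} and \ref{lem:stat} into \eqref{eq:dec} gives the theorem.

\section{Conclusion}\label{sec:conc}

The excess risk bound of \cite{kang} follows from a scalar equation, one exponential moment inequality used twice, and standard facts about ReLU networks. The proof also explains why Bellman completeness is unnecessary: a single weight imposes a single constraint, and constants can meet it. The exponent $\beta$ enters only through the chosen size of $\cQ$. In view of Remark \ref{rem:scope}, a guarantee for $\hQ-Q^*$ itself would require further constraints, for example a rich class of weights as in \cite{uehara,xie}.

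\appendix
\renewcommand{\thelemma}{\Alph{section}.\arabic{lemma}}

\section{Proofs of Lemmas and Theorem}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:const}}

\begin{proof}
Write $\hw_i:=\hw(X_i,A_i)\in[0,\Sigma]$. For a constant $t$,
\[
\hL_{\hw}(t)=\Big|\frac1n\sum_{i=1}^n\hw_i\big((1-\gamma)t-R_i\big)\Big|.
\]
The choice $t=0$ gives the second claim. The loss vanishes at
\[
t=\frac{\sum_i\hw_iR_i}{(1-\gamma)\sum_i\hw_i}\in[0,V],
\]
where we take $t=0$ if all $\hw_i$ are zero. If $V\le\sqrt n$, this constant belongs to $\cQ$. Indeed, with $L=\lceil\log n\rceil$, start from the bias $2^{-L}t\le1$ and double it $L$ times. This network has depth $L$, size at most $L+1$ and weight bound $2$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:max}}

\begin{proof}
Let $\xi_g$ be the expression in braces. Since $e^x\le1+x+x^2$ for $|x|\le1$,
\[
\mu(e^{-\lambda g})\le1-\lambda\mu g+\lambda^2\mu(g^2)\le e^{-\lambda\mu g+\lambda^2\mu(g^2)}.
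\]
By independence, $\bE e^{\lambda k\xi_g}\le1$. For a smallest $\delta$-net $\cG_0$, Jensen's inequality gives
\[
\exp\Big(\lambda k\,\bE\max_{g\in\cG_0}\xi_g\Big)\le\sum_{g\in\cG_0}\bE e^{\lambda k\xi_g}\le\cN(\cG,\delta).
\]
Finally, if $g,h\in\cG$ and $\|g-h\|_\infty\le\delta$, then $|\xi_g-\xi_h|\le2\delta+\lambda\delta\|g+h\|_\infty\le4\delta$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:ratio}}

\begin{proof}
Put $s:=\sqrt\Sigma$ and $v:=\sqrt{w^e}\in[1/s,s]$. For $w\in\cU$, put $u:=\sqrt w\in[0,s]$ and $\Delta_w:=\|w-w^e\|_b$. Let $\mu$ be the law of $(U^b,U^e)$, and define
\[
g_w(U^b,U^e):=(u^3-v^3)(U^b)-3(u-v)(U^e).
\]
Then $\hw$ minimizes $\mu_mg_w$ over $\cU$, and $|g_w|\le4s^3$.

Since $dP^{\pi^e}=v^2\,dP^{\pi^b}$,
\[
\mu g_w=\bE_b\big[u^3-v^3-3v^2(u-v)\big]=\bE_b\big[(u-v)^2(u+2v)\big].
\]
From $1/s\le u+v\le2s$ we get $(u+v)^2/(2s)\le u+2v\le2s(u+v)^2$. Moreover, $|u^3-v^3|\le2s|u^2-v^2|$ and $v|u-v|\le|u^2-v^2|$. These bounds and the triangle inequality in $L^2(\mu)$ give
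\begin{equation}\label{eq:moments}
\frac{\Delta_w^2}{2s}\le\mu g_w\le2s\Delta_w^2,\qquad
\mu(g_w^2)\le(2s+3)^2\Delta_w^2\le25s^2\Delta_w^2 .
\end{equation}
Take $\lambda:=1/(100s^3)$ and $\overline w$ as in \eqref{eq:approx}. By \eqref{eq:moments} and $\mu_mg_{\hw}\le\mu_mg_{\overline w}$,
\[
\frac{\Delta_{\hw}^2}{4s}\le\mu g_{\hw}-\lambda\mu(g_{\hw}^2)
\le\mu_mg_{\overline w}+\sup_{w\in\cU}\big\{\mu g_w-\mu_mg_w-\lambda\mu(g_w^2)\big\}.
\]
The first term on the right has expectation $\mu g_{\overline w}\le2s\Delta_{\overline w}^2$. Changing $w$ by at most $m^{-2}$ changes $u$ by at most $1/m$, and so changes $g_w$ by at most $6s^2/m$. Lemma \ref{lem:max} with $\delta=6s^2/m$ therefore yields
\[
\bE_{\bS}\Delta_{\hw}^2\le8s^2\Delta_{\overline w}^2+\frac{400s^4\log\cN(\cU,m^{-2})+96s^3}{m}.
\]
By \eqref{eq:approx} and \eqref{eq:entropy}, this is $\cO(\Sigma^2\rho_\alpha(m)^2)$.
\end{proof}

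\subsection{Proof of Lemma \ref{lem:stat}}

\begin{proof}
Fix $\bS$, which is independent of $\bD$. Let $\mu$ now be the law of one transition, and define
\[
g_Q(x,a,r,x'):=\hw(x,a)\Big(Q(x,a)-r-\gamma\max_{a'\in\cA}Q(x',a')\Big).
\]
Then $\cL_{\hw}(Q)=|\mu g_Q|$ and $\hL_{\hw}(Q)=|\mu_ng_Q|$. Hence Term III is at most $\sup_{g\in\cG}(\mu g-\mu_ng)$, where $\cG:=\{\pm g_Q:Q\in\cQ\}$. Also
\[
|g_Q|\le K:=2V\Sigma,\qquad \|g_Q-g_{Q'}\|_\infty\le2\Sigma\|Q-Q'\|_\infty .
\]
Let $\rho:=\rho_\beta(n)$. If $\rho>1$, the trivial bound $2K$ suffices. Otherwise, Lemma \ref{lem:max} with $\lambda=\rho/K$ and $\delta=2\Sigma/n^2$ gives
\[
\bE_{\bD}\sup_{g\in\cG}(\mu g-\mu_ng)\le K\rho+\frac{K\log\big(2\cN(\cQ,n^{-2})\big)}{n\rho}+\frac{8\Sigma}{n^2}.
\]
The middle term is $\cO(K\rho)$ by \eqref{eq:entropy} and $n\rho^2\ge1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Every $Q\in\cQ$ satisfies $|Q-\cT^*Q|\le V+R_{\max}+\gamma V=2V$. Condition \eqref{eq:expert} and $w^e\le\Psi$ give $\|w^*-w^e\|_b\le\Psi\zeta$. Thus
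\[
\cL_{w^*}(\hQ)\le\cL_{\hw}(\hQ)+2V\,\bE_b|w^*-\hw|
\le\cL_{\hw}(\hQ)+2V\Psi\zeta+2V\|\hw-w^e\|_b,
\]
which implies \eqref{eq:dec}. Take expectations and apply Lemmas \ref{lem:const}, \ref{lem:ratio} and \ref{lem:stat}, using Jensen's inequality for Term II:
\[
\bE\cL_{w^*}(\hQ)\le2V\Psi\zeta+\cO\big(V\Sigma\,[\rho_\alpha(m)+\rho_\beta(n)]\big)
+\frac{8\Sigma}{n^2}+\Sigma R_{\max}\mathbf 1_{\{n<V^2\}}.
\]
The last two terms sum to at most $8V\Sigma/\sqrt n$ if $n\ge\max\{V^2,1/V\}$, and to at most $(8/R_{\max}+R_{\max})V\Sigma/\sqrt n$ for every $n$. Since $n^{-1/2}\le\rho_\beta(n)$ and $\cL_{w^*}(Q^*)=0$, this proves \eqref{eq:main}.

For \eqref{eq:main2}, let $a:=\alpha/(d+2\alpha)$ and $b:=\beta/(d+2\beta)$. Write $m=tn^{b/a}$, where $t$ is bounded away from zero by hypothesis. As $\log n\ge1$,
\[
\rho_\alpha(m)\le t^{-a}\big(|\log t|+b/a\big)^{3/2}\rho_\beta(n)=\cO(\rho_\beta(n)).
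\]
Also $\Psi\zeta=\cO(\Sigma\rho_\alpha(m))$. Hence all three terms of \eqref{eq:main} are $\cO(V\Sigma\rho_\beta(n))$.
\end{proof}

\section{Auxiliary Results}\label{app:aux}

The proof in \cite{kang} quotes an approximation theorem and a covering bound for ReLU networks from earlier work. We quote the first from \cite{sh}, with its explicit constants collected into one. For the second we include the usual parameter-counting proof; compare \cite[Lemma 5]{sh}.

\begin{lemma}[Theorem 5 of \cite{sh}]\label{lem:approx}
There is a constant $C=C(d,\alpha,M)$ with the following property. For every $h\in\cH^\alpha$ and all integers $N\ge C$ and $\ell\ge1$, some ReLU DNN $\psi$ of depth at most $C\ell$, size at most $CN\ell$ and weight bound at most $1$ satisfies
\[
\sup_{[0,1]^d}|\psi-h|\le C\big(N2^{-\ell}+N^{-\alpha/d}\big).
\]
\end{lemma}

To obtain \eqref{eq:approx}, take $h=w^e$, $N=\lceil Cm^{d/(d+2\alpha)}\rceil$ and $\ell=\lceil\log_2m\rceil$, and set
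\[
\overline w:=\Phi+\sigma(\psi-\Phi)-\sigma(\psi-\Psi).
\]
This clips $\psi$ to $[\Phi,\Psi]$ and so does not increase the error. It adds one layer, increases the size by at most a constant factor, and has weight bound at most $1+\Psi\le1+M$. Thus $\overline w\in\cU$ once the constants in \eqref{eq:arch} are large enough in terms of $d,\alpha,M$.

\begin{lemma}\label{lem:cover}
Let $S,D,B\ge2$ be integers and let $0<\delta\le1$. If $\cF$ is any set of ReLU DNNs on $[0,1]^d$ with size at most $S$, depth at most $D$ and weight bound at most $B$, then
\[
\log\cN(\cF,\delta)=\cO\big(SD\log(SDB/\delta)\big),
\]
with a constant that depends only on $d$.
\end{lemma}

\begin{proof}
After deleting neurons with no nonzero outgoing weight and padding with zeros, every hidden layer has $S$ neurons. There are then at most $T:=(D+1)(S+d+1)^2$ parameter positions. Hence there are at most $(D+1)(T+1)^S$ choices of the depth and the set of nonzero positions.

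Fix one choice. The outputs of layer $j$ are bounded by $(SB)^j$. If the parameters of two networks differ by at most $\eta$, the largest difference $e_j$ between their outputs at layer $j$ satisfies
\[
e_0=0,\qquad e_{j+1}\le SBe_j+S\eta(SB)^j .
\]
Thus $e_j\le j\eta(SB)^j$. Put $\eta:=\delta/\big((D+1)(SB)^{D+1}\big)$ and divide the parameter cube into at most $(1+2B/\eta)^S$ cells of side at most $\eta$. Keep one member of $\cF$ from each cell that contains one. Doing this for every choice gives a $\delta$-net of the stated cardinality.
\end{proof}

Under \eqref{eq:arch} and with $\delta=k^{-2}$, the bound is $\cO\big(k^{d/(d+2\varsigma)}(\log k)^3\big)=\cO\big(k\rho_\varsigma(k)^2\big)$, which is \eqref{eq:entropy}.

\end{document}
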